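# Optimal Sketches for Two-Sweep Randomized Tensor Train Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast randomized algorithms for rounding a tensor train (TT) of order $d$ pass through the cores once with a sketch of width $\ell$, and once more to build the result. We study the best worst-case accuracy of such algorithms, measured against the best approximation of TT-rank $k$. The sketch may have any distribution independent of the input, and any reconstruction is allowed. We assume that the first mode has size at least $2\ell$, the last at least $k$, and the others size $n\ge2$.

For complex tensors with $\ell-k=o(k)$ and $\ln k=o(d)$, the smallest achievable ratio of squared errors is $\exp(\kappa_nd+o(d))$, where $\kappa_n=1+\frac12+\dots+\frac1{n-1}-\ln n$. The complex Gaussian Khatri-Rao sketch attains this rate. For real or complex tensors with $k\ge2$ and $n\ge24\ell/k$, the best ratio is $\exp(\Theta(dk/\ell))$, up to factors polynomial in $d$ and $\ell$. For $k\ge 2$, a ratio polynomial in $d$ requires width $\Omega(dk/\ln d)$ when $n\ge24d$, and width $kd^{1-o(1)}$ for every $n\ge2$. The exact rate comes from a sharp determinant inequality for complex Gaussian matrices with arbitrary covariance.

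## 1. Introduction

Arithmetic in the tensor train (TT) format increases ranks, so TT solvers must repeatedly round their iterates. For order $d$, mode size $n$, and input rank $r$, deterministic rounding [19] costs $O(dnr^3)$ operations. Its squared error is within a factor $d-1$ of the best possible.

The Randomize-then-Orthogonalize (Rand-Orth) method [2] reduces the cost to $O(dnr^2\ell)$ by passing only $\ell$ vectors through each core. Its original sketch is a Gaussian TT. Al Daas et al. [1] replace this by a Khatri-Rao product (KRP), which has the same order of cost and can be extended one column at a time. Both versions work well in experiments with $\ell$ close to the target rank $k$.

The known guarantees are much weaker than these experiments suggest. They either deteriorate exponentially in $d$ or require $\ell$ of order $dk$. This leaves two questions. Which sketch is best at a given cost? Can some better sketch give a polynomial error bound with $\ell=O(k)$?

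**Contributions.** We answer these questions in the worst case for *two-sweep algorithms* (Definition 2.2). This class contains Rand-Orth with every input-independent sketch. Throughout, the first mode has size at least $2\ell$, the last at least $k$, and the others size $n\ge 2$.

1. Over $\mathbb C$, with $\ell-k=o(k)$ and $\ln k=o(d)$, we find the optimal exponential growth rate of the error. The KRP sketch attains it (Theorem 3.1).
2. The Gaussian TT sketch can be much worse. Over $\mathbb C$ with $n\ge2\ell$, its worst-case squared error ratio grows at least like $((\ell-1)/(\ell-k+1))^d$ (Proposition 3.2). For $k=50$ and $\ell=55$ the base is $9$, whereas for the KRP it is below $1.79$.
3. Over either field, with $k\ge2$ and $n\ge24\ell/k$, the optimal exponent per mode is of order $k/\ell$ (Theorem 3.3). For $k\ge2$ and every $n\ge2$, a guarantee polynomial in $d$ requires $\ell\ge kd^{1-o(1)}$ (Corollary 3.4).
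4. We prove a sharp bound on the fractional moments of the determinant of a complex Gaussian matrix with arbitrary covariance (Theorem 3.8).

The lower bounds use inputs of TT-rank $O(d\ell^2)$. They do not apply to algorithms that first orthogonalize the input or that make further sweeps through it.

**Related Work.** The closest work is by Cazeaux, Dupuy, and Figueroa Justiniano [9]. Their TTStack sketch, with $O(k+\ln d)$ independent Gaussian blocks of rank $O(d)$, gives quasi-optimal rounding. We use their construction for the upper bound in Theorem 3.3. Our lower bound shows that the product $dk$ is essentially necessary for every sketch. Tensor network sketches are also studied in [7, 20], and related compression algorithms appear in [8, 14]. Upper bounds for KRP sketches are given in [5, 6, 21].

The earlier lower bounds known to us concern particular families. Ahle et al. [3] treat KRP embeddings. Meyer, Swartworth, and Woodruff [17] treat Kronecker queries under a conditioning assumption. Ma and Solomonik [15] bound the cost of Gaussian network embeddings that satisfy a sufficient condition for accuracy. Product tensors are familiar hard inputs in this literature. Our argument follows the volume of $k$ such tensors through an arbitrary sketch, which is what produces the factor $k$ and the exact rate.

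The proof of Theorem 3.8 combines Gurvits' operator scaling [10] with Gaussian integration by parts for resolvents, as in [11]. Barvinok [4] bounds Gaussian determinants in the opposite direction, and Mai and Speicher [16] compute an analogous determinant in free probability. Our upper bounds combine the range finder analysis of [12] with small-ball estimates in the spirit of [13].

## 2. Background

### 2.1. Notation

The scalar field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $A^*$ for the adjoint. Complex Gaussians are circularly symmetric, and a standard Gaussian has $\mathbb E|g|^2=1$. The letters $c,C$ denote positive absolute constants whose values may change.

Let $\gamma$ be Euler's constant, $\psi=\Gamma'/\Gamma$, and $H_m=\sum_{i=1}^m1/i$. Define
$$\kappa_n=H_{n-1}-\ln n=\gamma+\psi(n)-\ln n .$$
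This sequence increases from $\kappa_2\approx0.307$ to $\gamma\approx0.577$.

We fix $d\ge3$ and $1\le k\le\ell$, and write $p=\ell-k$. The mode sizes always satisfy
$$n_1\ge2\ell,\qquad n_2=\dots=n_{d-1}=n\ge2,\qquad n_d\ge k. \tag{2.1}$$
We set $N=n_2\cdots n_d$ and order multi-indices lexicographically.

### 2.2. Tensor Trains and Sketches

For $\mathcal X\in\mathbb F^{n_1\times\dots\times n_d}$, the unfolding $X_{(1:j)}$ has its rows indexed by the first $j$ modes. We abbreviate $X_{(1:1)}$ to $X_{(1)}$. The TT-ranks are the ranks of these unfoldings. Let $\mathrm{opt}_k(\mathcal X)$ be the distance from $\mathcal X$ to the tensors with all TT-ranks at most $k$.

**Definition 2.1.** A *sketch of width $\ell$* is a matrix $\Omega=\Omega_2$ generated by
$$\Omega_{d+1}=1,\qquad \Omega_j=(I_{n_j}\otimes\Omega_{j+1})\,C_j,\qquad j=d,\dots,2, \tag{2.2}$$
where each $C_j$ has at most $\ell$ columns. We write $C_j(1),\dots,C_j(n_j)$ for the row blocks of $C_j$.

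This is the structure that allows the partial contractions to be computed with at most $\ell$ vectors at each bond. There are three main examples.

- In the *Gaussian TT sketch*, each $C_j$ has $\ell$ columns and independent Gaussian entries.
- In the *Gaussian KRP sketch*, the columns of $\Omega_j$ are $\ell$ independent vectors $\omega_j\otimes\dots\otimes\omega_d$ with Gaussian factors. For $j<d$, the blocks $C_j(a)$ are diagonal.
- The *TTStack sketch* places independent Gaussian TT sketches side by side.

### 2.3. Two-Sweep Rounding

Rand-Orth can be written in terms of projectors. Start with $P_0=1$. For $j=1,\dots,d-1$, put $\Pi_j=P_{j-1}\otimes I_{n_j}$, and let $P_j$ be the orthogonal projector onto the range of $\Pi_jX_{(1:j)}\Omega_{j+1}$. The output is given by $Y_{(1:d-1)}=P_{d-1}X_{(1:d-1)}$. The projectors are nested, so
$$\|\mathcal X-\mathcal Y\|^2=\sum_{j=1}^{d-1}\|(I-P_j)\Pi_jX_{(1:j)}\|^2. \tag{2.3}$$

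After the first step, Rand-Orth depends on the input only through $P_1X_{(1)}$. We allow any algorithm with this much information.

**Definition 2.2.** A *two-sweep algorithm of width $\ell$* proceeds as follows.

1. It draws a sketch $\Omega$ of width $\ell$ from any distribution independent of $\mathcal X$, and receives $X_{(1)}\Omega$.
2. It then chooses a matrix $Q$ with at most $\ell$ columns, and receives all of $Q^*X_{(1)}$.
3. It outputs a tensor $\mathcal Y$, with no limit on its rank or on the computation.

The algorithm has *factor* $\alpha\ge1$ if, for every $\mathcal X$,
$$\Pr\{\|\mathcal X-\mathcal Y\|^2\le\alpha\,\mathrm{opt}_k(\mathcal X)^2\}\ge\tfrac12 .$$
We write $\alpha_\star$ for the infimum of the factors of all such algorithms.

The class contains Rand-Orth with the sketches of [1, 2, 9], followed by any further compression of the output. It also contains the streaming method [14] with TT sketches of rank at most $\ell$.

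### 2.4. Moments of Random Sketches

We need the following standard conditioning argument; compare [13, 20].

**Lemma 2.3.** *Suppose that the $C_i$ in (2.2) are independent, and that $\|C_i^*z\|^2$ has the same law $\xi_i$ for every unit vector $z$. Then, for every unit vector $x$ and every $t\notin(0,1)$,*
$$\mathbb E\|\Omega_j^*x\|^{2t}\le\prod_{i=j}^d\mathbb E\,\xi_i^t,$$
*with equality when $t=1$.*

*Proof.* We obtain $\Omega_j^*x$ by applying $I\otimes C_d^*,\ I\otimes C_{d-1}^*,\dots,C_j^*$ in turn. After reshaping, step $i$ maps a matrix $Z$, independent of $C_i$, to $C_i^*Z$. If $Z$ has singular values $\sigma_a$ and left singular vectors $z_a$, then $\|C_i^*Z\|^2=\sum_a\sigma_a^2\|C_i^*z_a\|^2$. Convexity of $y\mapsto y^t$ gives $\mathbb E[\|C_i^*Z\|^{2t}\mid Z]\le\|Z\|^{2t}\,\mathbb E\xi_i^t$. Now iterate. ∎

A *Gaussian TT vector of rank $\rho$* is the matrix $\Omega_j$ obtained when $C_d,\dots,C_{j+1}$ have $\rho$ columns with Gaussian entries of variance $1/\rho$, and $C_j$ is one standard Gaussian column. Each $\xi_i$ is then a gamma variable of mean one. Over $\mathbb R$, its shape is $\rho/2$ for $i>j$ and $1/2$ for $i=j$. Over $\mathbb C$, the shapes double.

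In particular, a real Gaussian TT vector $b$ of rank $2d$ satisfies
$$\mathbb E\,bb^*=I,\qquad \mathbb E|b^*x|^4\le3(1+1/d)^d\|x\|^4\le9\|x\|^4. \tag{2.4}$$
The inequality extends to complex $x$ by Minkowski's inequality, applied to the real and imaginary parts.

## 3. Optimal Sketches for TT-Rounding

We state the results in Section 3.1. Section 3.2 reduces the lower bounds to the decay of a determinant, and Sections 3.3 and 3.4 estimate that decay. Section 3.5 proves the upper bounds, and Section 3.6 treats the Gaussian TT sketch.

### 3.1. Main results

**Theorem 3.1 (optimality of the KRP).** *Let $\mathbb F=\mathbb C$ and assume (2.1).*

*(a) Let $\ell\le2k$ and $\varepsilon=(p/k)\ln(e\ell/p)$, with $\varepsilon=0$ if $p=0$. Then*
$$\ln\alpha_\star\ge(\kappa_n-\varepsilon)\,d-C\sqrt d .$$

*(b) Let $0<\delta<1$ and $L=\ln(2dk/\delta)$. For every $\mathcal X$, Rand-Orth with a complex Gaussian KRP sketch satisfies, with probability at least $1-\delta$,*
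$$\|\mathcal X-\mathcal Y\|^2\le\exp\big(\kappa_nd+C\sqrt{dL}+CL\big)\,\mathrm{opt}_k(\mathcal X)^2 .$$

*Hence, if $d\to\infty$, $p/k\to0$, and $\ln k=o(d)$, then $\ln\alpha_\star=\kappa_nd+o(d)$, and the KRP attains this rate.*

**Proposition 3.2 (the Gaussian TT sketch).** *Let $\mathbb F=\mathbb C$, $\ell\ge2$, and $n\ge2\ell$, and assume (2.1). If a two-sweep algorithm uses the Gaussian TT sketch and has factor $\alpha$, then*
$$\alpha\ge\frac{c}{\ell^3}\Big(\frac{\ell-1}{p+1}\Big)^{d-2}.$$

**Theorem 3.3 (width and accuracy).** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, let $k\ge2$, and assume (2.1).*

*(a) If $n\ge24\ell/k$, then*
$$\ln\alpha_\star\ge c\,\frac{dk}{\ell}-\ln\frac\ell k-C.$$

*(b) For every $n\ge2$,*
$$\ln\alpha_\star\ge c\,\frac{dk}{\ell}\,e^{-C\sqrt{\ln(2\ell/k)}}-\ln\frac\ell k-C.$$

*(c) Rand-Orth with a TTStack sketch of $k$ blocks of width $\lfloor\ell/k\rfloor$ has a factor $\alpha$ with*
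$$\ln\alpha\le C\,\frac{dk}{\ell}+C\ln(dk).$$

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that $\alpha_\star\le d^a$ for a fixed $a>0$. Then $\ell\ge dk\,e^{-C_a\sqrt{\ln d}}$. If $n\ge24d$, then $\ell\ge c_a\,dk/\ln d$. Here $c_a,C_a>0$ depend only on $a$. Conversely, width $k\lceil d/\ln d\rceil$ gives a factor at most $(dk)^C$.*

*Proof.* For the lower bounds we may assume $\ell\le dk$. Then $\ln(\ell/k)\le\ln d$, and $n\ge24d$ implies $n\ge24\ell/k$. Rearranging parts (b) and (a) gives the two bounds. The converse is part (c). ∎

**Remark 3.5 (adaptive stopping).** The adaptive algorithm of [1] draws input-independent columns until a stopping test is passed. Let $\Omega$ consist of the first $\ell$ columns of this stream. Whenever the algorithm uses at most $\ell$ columns at the first bond, the range of $Y_{(1)}$ lies in that of $X_{(1)}\Omega$. Its error is then at least that of the two-sweep algorithm that returns $P_1X_{(1)}$. Thus no stopping rule avoids the lower bounds, even one that knows the exact error.

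### 3.2. Reduction to a determinant

Let $1\le k'\le k$ if $\mathbb F=\mathbb C$, and $1\le k'\le k/2$ if $\mathbb F=\mathbb R$. Let $u_2,\dots,u_{d-1}$ be uniform unit vectors in $\mathbb C^n$. Let $E$ consist of $k'$ distinct, uniformly chosen columns of $I_{n_d}$. These objects are independent of each other and of $\Omega$. Define
$$V=u_2\otimes\dots\otimes u_{d-1}\otimes E,\qquad S=N\,V^*P_\Omega V, \tag{3.1}$$
where $P_\Omega$ is the orthogonal projector onto the range of $\Omega$.

The columns of $V$ are orthonormal product tensors that differ only in their last factor. The matrix $S$ measures how well the sketch detects them. We set $\operatorname{tr}S^{-1}=\infty$ if $S$ is singular.

**Lemma 3.6.** *If a two-sweep algorithm has factor $\alpha$ and $\Pr\{\operatorname{tr}S^{-1}\ge t\}\ge0.95$, then $\alpha\ge10^{-5}t$. This holds even if the guarantee is required only for inputs of TT-rank at most $k+720d\ell^2$.*

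*Proof.* We hide a low-rank tensor beneath noise that the sketch detects well. Each of the four steps excludes an event of probability at most $0.1$.

**Step 1: The low-rank part.** Over $\mathbb C$, put $W=V$. Over $\mathbb R$, let $W$ be a real orthonormal basis for the span of the real and imaginary parts of the columns of $V$. For any $U$, the matrix $UW^*$ is the first unfolding of a sum of at most $k$ complex product tensors. That tensor therefore has TT-ranks at most $k$.

Put $\widehat S=NW^*P_\Omega W$. Since $S$ is a compression of $\widehat S$, eigenvalue interlacing gives $\operatorname{tr}\widehat S^{-1}\ge\operatorname{tr}S^{-1}$. By monotone convergence we can fix $\eta>0$ such that, with probability at least $0.9$,
$$\operatorname{tr}(\eta^2I+2\widehat S)^{-1}\ge t/4. \tag{3.2}$$

**Step 2: The noise.** Let $q=360\ell^2$, and let $b_1,\dots,b_q\in\mathbb R^N$ be independent Gaussian TT vectors of rank $2d$. Let $B$ have rows $b_i^*/\sqrt{qN}$, so that $\mathbb E\|B\|^2=1$.

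Let $O$ be an orthonormal basis for the range of $\Omega$, and put $z_i=O^*b_i$. By (2.4), $\mathbb Ez_iz_i^*=I$ and $\mathbb E\|z_i\|^4\le9\ell^2$. Hence $\mathbb E\|q^{-1}\sum_iz_iz_i^*-I\|^2\le1/40$. With probability at least $0.9$,
$$O^*B^*BO\succeq I/(2N). \tag{3.3}$$

**Step 3: The input.** Let $U$ and $G$ be independent standard Gaussian matrices over $\mathbb F$ with $n_1$ rows, and set
$$X_{(1)}=UW^*+\eta\,GB .$$
The TT-ranks of $\mathcal X$ are at most $k+2dq$. By Markov's inequality, with probability at least $0.9$,
$$\mathrm{opt}_k(\mathcal X)\le\eta\|GB\|\le\eta\sqrt{10n_1}. \tag{3.4}$$

**Step 4: The remaining uncertainty.** Condition on $W$, $B$, and all random choices of the algorithm, and assume (3.2) and (3.3). The first observation is equivalent to $UW^*O+\eta GBO$. Given this observation, the rows of $[U\ G]$ are independent Gaussian vectors with known means and a common covariance. The block of this covariance that belongs to $U$ is
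$$\Sigma=\big(I+\eta^{-2}W^*O(O^*B^*BO)^{-1}O^*W\big)^{-1}\succeq\eta^2(\eta^2I+2\widehat S)^{-1}.$$

The matrix $Q$ is now determined. Let $Q_\perp$ be an orthonormal basis for the complement of its range. It has at least $n_1/2$ columns. Because the centered rows are independent and identically distributed, $Q_\perp^*[U\ G]$ is conditionally independent of $Q^*[U\ G]$, and hence of the second observation.

Thus, given both observations, $Z=Q_\perp^*(U-Y_{(1)}W)$ is Gaussian with some mean and with total variance
$$\tau\ge\tfrac12n_1\operatorname{tr}\Sigma\ge n_1\eta^2t/8 .$$
Regard $Z$ as a real Gaussian vector whose covariance has eigenvalues $\tau_i$. Whatever its mean, for $s>0$,
$$\mathbb Ee^{-s\|Z\|^2}\le\prod_i(1+2s\tau_i)^{-1/2}\le(2s\tau)^{-1/2}.$$
Taking $s=150/\tau$ gives $\Pr\{\|Z\|^2\le\tau/300\}\le\sqrt{e/300}<0.1$.

Altogether, with probability at least $0.6$, (3.4) holds and
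$$\|\mathcal X-\mathcal Y\|\ge\|U-Y_{(1)}W\|-\eta\|GB\|\ge\big(\sqrt{t/24000}-1\big)\,\eta\sqrt{10n_1}.$$
The input is independent of the algorithm's random choices, so the guarantee holds with probability at least $1/2$. The two events intersect, which gives $\sqrt\alpha+1\ge\sqrt{t/24000}$. Since $\alpha\ge1$, the lemma follows. ∎

The next lemma is where the bound on the width at the interior bonds is used.

**Lemma 3.7.** *Fix $\Omega$, and let $S_j=\mathbb E[S\mid u_j,\dots,u_{d-1},E]$ for $2\le j\le d$, so that $S_2=S$. Then $S_j=F_j^*F_j$ for an $\ell\times k'$ matrix $F_j$ that is complex-linear in each of $u_j,\dots,u_{d-1}$. Moreover, $\mathbb E(\det S_j)^{\theta/k'}\le\ell^\theta$ for $0<\theta\le1$.*

*Proof.* Put $M_j=\Omega_j^*(u_j\otimes\dots\otimes u_{d-1}\otimes E)$. By (2.2),
$$M_j=T_jM_{j+1},\qquad T_j=\sum_{a=1}^nu_j(a)\,C_j(a)^*,\qquad 2\le j\le d-1. \tag{3.5}$$
Since $S=NM_2^*(\Omega^*\Omega)^\dagger M_2$, we have $S_j=M_j^*L_jM_j$, where
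$$L_j=N\,\mathbb E\big[(T_2\cdots T_{j-1})^*(\Omega^*\Omega)^\dagger(T_2\cdots T_{j-1})\big]$$
is a fixed positive semidefinite matrix of order at most $\ell$. Take $F_j=L_j^{1/2}M_j$, padded with zero rows.

Finally, $\mathbb EVV^*=(k'/N)I$ gives $\mathbb E\operatorname{tr}S_j\le k'\ell$. The moment bound follows from the arithmetic-geometric mean inequality and Jensen's inequality. ∎

We also have $\operatorname{tr}S^{-1}\ge k'(\det S)^{-1/k'}$. Suppose that $\mathbb E(\det S)^{\theta/k'}\le\ell^\theta e^{-\theta\Lambda}$ for every fixed sketch of width $\ell$. Then Markov's inequality and Lemma 3.6 give
$$\ln\alpha_\star\ge\Lambda-\ln\frac{\ell}{k'}-\frac{\ln20}{\theta}-\ln10^5. \tag{3.6}$$

### 3.3. A sharp determinant inequality

**Theorem 3.8.** *Let $M=\sum_ig_iA_i$ be a finite sum, where $A_i\in\mathbb C^{k\times k}$ and the $g_i$ are independent standard complex Gaussians. For $0<\theta\le1$,*
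$$\mathbb E|\det M|^{2\theta/k}\le\Gamma(1+\theta)\,\big(\det\mathbb EM^*M\big)^{\theta/k}.$$
*Equality holds for $M=g_1I$.*

*Proof.* We first balance the covariance and then compare the spectrum with the exponential distribution.

**Step 1: Scaling.** By Fatou's lemma, it suffices to treat $M+\tau H$ for $\tau>0$, where $H$ is an independent standard Gaussian matrix. We may therefore assume that $D(J):=\mathbb EM^*JM\succeq\tau^2(\operatorname{tr}J)I$ for all $J\succ0$.

It follows that $\det D(J)$ attains its minimum on $\{J\succ0:\det J=1\}$. At a minimizer, the Lagrange condition is $\mathbb E[MD(J)^{-1}M^*]=\lambda J^{-1}$. Put $M_0=J^{1/2}MD(J)^{-1/2}$. Then $\mathbb EM_0^*M_0=I$ and $\mathbb EM_0M_0^*=\lambda I$, and taking traces gives $\lambda=1$. Also,
$$|\det M|^2=|\det M_0|^2\det D(J)\le|\det M_0|^2\det\mathbb EM^*M .$$
So we may assume that
$$\sum_iA_i^*A_i=\sum_iA_iA_i^*=I. \tag{3.7}$$

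**Step 2: A differential inequality.** For $s>0$, define
$$R=(M^*M+sI)^{-1},\qquad\widetilde R=(MM^*+sI)^{-1},\qquad m(s)=\tfrac1k\,\mathbb E\operatorname{tr}R .$$
Using $I-MRM^*=s\widetilde R$, we find
$$\frac{\partial(RM^*)}{\partial\bar g_i}=RA_i^*-RA_i^*MRM^*=sRA_i^*\widetilde R .$$
Apply the identity $\mathbb E[g_if]=\mathbb E[\partial f/\partial\bar g_i]$ to $\operatorname{tr}(MRM^*)=\sum_ig_i\operatorname{tr}(A_iRM^*)$. This gives
$$k\,(1-s\,m(s))=s\,\mathbb E\sum_i\operatorname{tr}(A_iRA_i^*\widetilde R).$$
The matrices $R$ and $\widetilde R$ have the same eigenvalues. By the Cauchy–Schwarz inequality and (3.7),
$$\sum_i\operatorname{tr}(A_iRA_i^*\widetilde R)\le\Big(\sum_i\|A_iR\|^2\Big)^{1/2}\Big(\sum_i\|\widetilde RA_i\|^2\Big)^{1/2}=\operatorname{tr}R^2 .$$
Since $\mathbb E\operatorname{tr}R^2=-km'(s)$, we obtain $1-sm\le-sm'$. Equivalently, $(e^{-s}m)'\le-e^{-s}/s$. Integrating from $s$ to infinity yields
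$$m(s)\ge\int_0^\infty\frac{e^{-x}}{x+s}\,dx. \tag{3.8}$$

**Step 3: Fractional moments.** Let $\zeta$ be a uniformly chosen eigenvalue of $M^*M$, and let $\zeta_0$ be a standard exponential variable. By (3.8),
$$\mathbb E\frac{\zeta}{\zeta+s}\le\mathbb E\frac{\zeta_0}{\zeta_0+s}\qquad\text{for all }s>0.$$
For $0<\theta<1$ we have $x^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{x}{x+s}s^{\theta-1}ds$. Hence $\mathbb E\zeta^\theta\le\mathbb E\zeta_0^\theta=\Gamma(1+\theta)$. For $\theta=1$, both sides equal one. The arithmetic-geometric mean inequality gives $\mathbb E|\det M|^{2\theta/k}\le\mathbb E\zeta^\theta$, which completes the proof. ∎

Letting $\theta\to0$ gives
$$\mathbb E\ln|\det M|^2\le\ln\det\mathbb EM^*M-\gamma k.$$
Diagonal Gaussian matrices attain equality, and the matrices $T_j$ of a KRP sketch are diagonal. This explains the optimality of the KRP.

*Proof of Theorem 3.1(a).* Take $k'=k$ and $0<\theta\le1/2$.

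**Step 1: Rectangular matrices.** Let $M$ be an $\ell\times k$ complex Gaussian matrix with $\mathbb EM^*M=I$. Append an independent $\ell\times p$ standard Gaussian matrix $H$. Then $|\det[M\ H]|^2$ has the law of $\det(M^*M)\,\Delta$, where $\Delta$ is independent of $M$ and is a product of independent gamma variables of shapes $1,\dots,p$ and scale one. Thus
$$\mathbb E\ln\Delta=\sum_{i=1}^p\psi(i)=p(H_p-1-\gamma).$$
Apply Theorem 3.8 to $[M\ H]$ with exponent $\theta\ell/k\le1$, and apply Jensen's inequality to $\Delta$. We obtain
$$\ln\mathbb E\det(M^*M)^{\theta/k}\le\ln\Gamma\Big(1+\frac{\theta\ell}{k}\Big)+\frac{\theta p}{k}\big(\ln\ell+1+\gamma-H_p\big)\le-\theta(\gamma-\varepsilon)+4\theta^2 .$$
The last step uses $\ln\Gamma(1+x)\le-\gamma x+\pi^2x^2/12$ for $x\ge0$, and $H_p\ge\ln p$ for $p\ge1$.

**Step 2: Unit vectors.** Let $F(u)$ be an $\ell\times k$ matrix that is linear in a uniform unit vector $u\in\mathbb C^n$. We claim that
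$$\mathbb E\det(F^*F)^{\theta/k}\le e^{-\theta(\kappa_n-\varepsilon)+4\theta^2}\,(\det\mathbb EF^*F)^{\theta/k}. \tag{3.9}$$
If $\mathbb EF^*F$ is singular, both sides vanish. Otherwise, multiply $F$ on the right so that $\mathbb EF^*F=I$. Apply Step 1 to $M=F(g/\sqrt n)$, where $g$ is a standard complex Gaussian vector. The length and direction of $g$ are independent, so
$$\mathbb E\det(M^*M)^{\theta/k}=\mathbb E(\|g\|^2/n)^\theta\;\mathbb E\det(F^*F)^{\theta/k}.$$
Jensen's inequality gives $\mathbb E(\|g\|^2/n)^\theta\ge e^{\theta(\psi(n)-\ln n)}=e^{\theta(\kappa_n-\gamma)}$. This proves (3.9).

**Step 3: Iteration.** Apply (3.9) to $F_j$ from Lemma 3.7, conditionally on $u_{j+1},\dots,u_{d-1},E$, for $j=2,\dots,d-1$. The conditional mean of $S_j$ is $S_{j+1}$. Hence (3.6) holds with $\Lambda=(d-2)(\kappa_n-\varepsilon-4\theta)$. Choose $\theta=1/(2\sqrt d)$ and use $\ell/k\le2$. ∎

### 3.4. Wider sketches

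When $\ell$ is much larger than $k$, a sketch can pass through one small mode without distortion. We therefore consider a block of modes. If there were no distortion on the block, many orthogonal inputs would have orthogonal images, and $\mathbb C^\ell$ does not have room for them. The last step below makes this precise by Welch's trace argument [22].

**Lemma 3.9.** *Let $F(u_1,\dots,u_b)$ be an $\ell\times k$ matrix, with $k\le\ell$, that is complex-linear in each of $b$ independent uniform unit vectors in $\mathbb C^n$. Suppose that $\{1,\dots,n\}^b$ contains $m\ge8\ell/k$ strings with pairwise Hamming distances at most $w$. Then*
$$\mathbb E\det(F^*F)^{1/(2k)}\le\Big(1-\frac{k}{1280\cdot4^w\ell}\Big)(\det\mathbb EF^*F)^{1/(2k)} .$$

*Proof.* As before, we may assume $\mathbb EF^*F=I$. Put
$$h=\mathbb E\|(F^*F)^{1/2}-I\|^2=2k-2\,\mathbb E\operatorname{tr}(F^*F)^{1/2}.$$
By the arithmetic-geometric mean inequality, the left side of the claim is at most $1-h/(2k)$. It suffices to show that $h\ge k^2/(640\cdot4^w\ell)$. We may assume $h\le k/8$, since otherwise this is immediate.

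**Step 1: A convex measure of distortion.** Let $\varphi(t)=t^2/(1+t)$ and $\Phi(Z)=\sum_i\varphi(\sigma_i(Z))$. The function $\varphi$ is convex and increasing on $[0,\infty)$, so $\Phi$ is convex by Ky Fan's inequalities. For $x\ge0$ we have $\varphi(|x-1|)\le4(\sqrt x-1)^2$. Therefore
$$\mathbb E\,\Phi(F^*F-I)\le4h. \tag{3.10}$$

**Step 2: Cross terms.** Draw independent Haar unitary matrices $O_1,\dots,O_b$. For each of the $m$ strings $x$, put $F_x=F(O_1e_{x_1},\dots,O_be_{x_b})$. Each $F_x$ has the law of $F$.

Let $x\ne y$ differ on the set $D$. For phases $\phi=(\phi_j)_{j\in D}$, let $F_\phi$ be the value of $F$ at
$$u_j=O_j\,\frac{e_{x_j}+e^{\mathrm i\phi_j}e_{y_j}}{\sqrt2}\quad(j\in D),\qquad u_j=O_je_{x_j}\quad(j\notin D).$$
For fixed $\phi$, this matrix also has the law of $F$. Expanding by multilinearity and averaging over independent uniform phases gives
$$2^{-|D|}F_x^*F_y=\mathbb E_\phi\big[e^{-\mathrm i\sum_j\phi_j}(F_\phi^*F_\phi-I)\big].$$
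We now use convexity, (3.10), and the inequality $\varphi(at)\le a^2\varphi(t)$ for $a\ge1$. They give
$$\mathbb E\,\Phi(F_x^*F_y)\le4^{w+1}h. \tag{3.11}$$

**Step 3: Counting dimensions.** Let $Q_x$ contain the left singular vectors of $F_x$ whose singular values are at least $1/2$, and put $P_x=Q_xQ_x^*$. Each omitted singular value contributes at least $1/4$ to $\|(F_x^*F_x)^{1/2}-I\|^2$. Hence $\mathbb E\operatorname{tr}P_x\ge k-4h\ge k/2$.

We can write $Q_x=F_xK_x$ with $\|K_x\|_2\le2$. It follows that $\sigma_i(Q_x^*Q_y)\le\min\{1,4\sigma_i(F_x^*F_y)\}$. Since $\min\{1,4t\}^2\le20\varphi(t)$, (3.11) gives
$$\mathbb E\operatorname{tr}(P_xP_y)\le80\cdot4^wh\qquad(x\ne y).$$
The matrix $P=\sum_xP_x$ has order $\ell$, so $(\operatorname{tr}P)^2\le\ell\operatorname{tr}P^2$. Taking expectations,
$$\frac{m^2k^2}{4\ell}\le mk+80\cdot4^wm^2h .$$
The assumption on $m$ gives $mk\le m^2k^2/(8\ell)$, and the required bound on $h$ follows. ∎

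*Proof of Theorem 3.3(a) and (b).* Take $k'=\lfloor k/2\rfloor\ge k/3$ and $m=\lceil8\ell/k'\rceil$. Suppose that suitable strings exist with parameters $b$ and $w$.

Starting at mode 2, form $\lfloor(d-2)/b\rfloor$ consecutive blocks of $b$ interior modes. For the block that starts at $j$, apply Lemma 3.9 to $F_j$, with $k'$ in place of $k$ and conditionally on the later modes. The conditional mean of $S_j$ is $S_{j+b}$. After the last block, use the moment bound of Lemma 3.7. Thus (3.6) holds with $\theta=1/2$ and
$$\Lambda=\Big\lfloor\frac{d-2}{b}\Big\rfloor\frac{k'}{640\cdot4^w\ell}\ge\frac{c\,dk}{b\,4^w\ell}-C .$$

If $n\ge24\ell/k$, then $n\ge m$, and we can take $b=w=1$. This proves (a).

For (b), let $t=\lceil\sqrt{\ln m}\rceil$ and $s=\lceil m^{1/t}\rceil$. Divide $b=ts$ positions into $t$ groups of size $s$. Consider the strings that have one symbol 2 in each group and the symbol 1 elsewhere. There are $s^t\ge m$ of them, and their distances are at most $w=2t$. Finally, $b\,4^w\le\exp(C\sqrt{\ln(2\ell/k)})$. ∎

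### 3.5. Analysis of the KRP and TTStack sketches

**Lemma 3.10.** *Suppose that, for each $j$, the range of $\Omega_{j+1}$ contains $k$ independent random vectors $\omega$ such that, for every unit vector $x$,*
$$\mathbb E|\omega^*x|^2=1,\qquad\Pr\{|\omega^*x|^2<\beta\}\le\frac{\delta}{2dk},$$
*where $\beta>0$. Then, with probability at least $1-\delta$, Rand-Orth satisfies*
$$\|\mathcal X-\mathcal Y\|^2\le d\Big(1+\frac{2k^2}{\delta\beta}\Big)\mathrm{opt}_k(\mathcal X)^2 .$$

*Proof.* Fix $j$ and write $A=X_{(1:j)}$. Let $k_j$ be the smaller of $k$ and the number of columns of $A$. Let $V_j$ contain $k_j$ leading right singular vectors of $A$, and put $A_\perp=A(I-V_jV_j^*)$. Then $\|A_\perp\|\le\mathrm{opt}_k(\mathcal X)$. Let $\Psi$ contain $k_j$ of the vectors in the hypothesis.

For each column $V_j^*\omega$ of $V_j^*\Psi$, choose a unit vector $z$ that is orthogonal to the other columns and depends only on them. The distance from $V_j^*\omega$ to their span is at least $|\omega^*V_jz|$. By a union bound, with probability at least $1-\delta/2$, all these distances at all bonds are at least $\sqrt\beta$. In that event $V_j^*\Psi$ is invertible. The row norms of its inverse are the reciprocals of the distances, so $\|(V_j^*\Psi)^{-1}\|^2\le k/\beta$.

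The range of $P_j$ contains that of $\Pi_jA\Psi$. Therefore
$$\|(I-P_j)\Pi_jA\|^2\le\|A-A\Psi(V_j^*\Psi)^{-1}V_j^*\|^2=\|A_\perp\|^2+\|A_\perp\Psi(V_j^*\Psi)^{-1}\|^2 .$$
The right side does not involve $\Pi_j$, so no independence between bonds is needed.

By Markov's inequality, the sum of $\|A_\perp\Psi\|^2$ over all bonds is at most $(2dk/\delta)\,\mathrm{opt}_k(\mathcal X)^2$ with probability at least $1-\delta/2$. Substituting these bounds into (2.3) completes the proof. ∎

*Proof of Theorem 3.1(b).* Rescale each Gaussian factor in mode $i$ to have length $\sqrt{n_i}$. This does not change the range of any $\Omega_j$. Apply Lemma 2.3 to one column. For a mode of size $\nu$, we have $\xi=\nu|u(1)|^2$, where $u$ is a uniform unit vector in $\mathbb C^\nu$. Thus
$$\ln\mathbb E\xi^t=t\ln\nu+\ln\Gamma(1+t)+\ln\Gamma(\nu)-\ln\Gamma(\nu+t).$$
This function vanishes at zero and has derivative $-\kappa_\nu$ there. For $t\ge-1/2$, its second derivative is at most $\psi'(1/2)=\pi^2/2$. Since $\kappa_{n_d}<1$, we get
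$$\mathbb E|\omega^*x|^{-2\theta}\le\exp\big(\theta(\kappa_nd+1)+3d\theta^2\big),\qquad0<\theta\le\tfrac12 .$$
Take $\theta=\min\{1/2,\sqrt{L/d}\}$. By Markov's inequality, Lemma 3.10 applies with
$$\ln(1/\beta)=\kappa_nd+1+4\sqrt{dL}+2L .$$
This gives the stated bound. The final assertion of the theorem follows from (a), and from (b) with $\delta=1/2$. ∎

*Proof of Theorem 3.3(c).* Put $\rho=\lfloor\ell/k\rfloor\ge\ell/(2k)$. At each bond, the first columns of the $k$ blocks are, after scaling, independent Gaussian TT vectors of rank $\rho$.

Let $\xi$ be a gamma variable of mean one and shape $a\ge1/2$. Since $\psi$ is increasing and $\psi(x)\ge\ln x-1/x$,
$$\ln\mathbb E\xi^{-1/4}\le\tfrac14\big(\ln a-\psi(a-\tfrac14)\big)\le1/a .$$
Lemma 2.3 then gives $\mathbb E|\omega^*x|^{-1/2}\le e^{2+2d/\rho}$ over either field. Apply Lemma 3.10 with $\delta=1/2$ and $\beta=(4dk)^{-4}e^{-8-8d/\rho}$. ∎

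### 3.6. Analysis of the Gaussian TT sketch

*Proof of Proposition 3.2.* Scale the entries of the $C_j$ to have variance one, and take $k'=k$. In the notation of (3.5),
$$\lambda_{\min}(S)\le\sigma_{\min}(M_2)^2\cdot N\|(\Omega^*\Omega)^{-1}\|_2 . \tag{3.12}$$
We bound the expectation of each factor.

**Step 1: The product of Gaussian matrices.** The matrices $T_2,\dots,T_{d-1}$ and $M_d$ are independent standard Gaussian matrices. We use the classical triangular factorization of such products [18]. In successive QR factorizations, each of these $d-1$ matrices multiplies the squared last diagonal entry by an independent gamma variable of mean $p+1$. The smallest singular value is at most that diagonal entry, so
$$\mathbb E\,\sigma_{\min}(M_2)^2\le(p+1)^{d-1}.$$

**Step 2: The normalization.** Given $\Omega_{j+1}$, the ratio $\|\Omega_j\|^2/\|\Omega_{j+1}\|^2$ is a convex combination of gamma variables of shape $n_j\ell$ and scale one. By convexity, its reciprocal has mean at most $1/(n_j\ell-1)\le1/(n_j(\ell-1))$. Thus
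$$\mathbb E\|\Omega_3\|^{-2}\le\frac nN(\ell-1)^{-(d-2)} .$$
Keeping only the largest eigenvalue of $\Omega_3^*\Omega_3$ gives $\Omega^*\Omega\succeq\ell^{-1}\|\Omega_3\|^2H^*H$. Here $H$ is an $n\times\ell$ standard Gaussian matrix independent of $\Omega_3$. The complex inverse Wishart formula gives $\mathbb E\operatorname{tr}(H^*H)^{-1}=\ell/(n-\ell)\le2\ell/n$. Hence
$$N\,\mathbb E\|(\Omega^*\Omega)^{-1}\|_2\le2\ell^2(\ell-1)^{-(d-2)} .$$

Apply Markov's inequality to each factor in (3.12), with failure probability $1/40$. With probability at least $0.95$,
$$\lambda_{\min}(S)\le3200\,\ell^3\Big(\frac{p+1}{\ell-1}\Big)^{d-2}.$$
Lemma 3.6 completes the proof. ∎

## 4. Conclusion

Under (2.1), the exponential worst-case error of KRP rounding is shared by every two-sweep algorithm of width $O(k)$, for $k\ge2$. Over $\mathbb C$, with small oversampling and $\ln k=o(d)$, the KRP has the smallest possible growth rate. A guarantee polynomial in $d$ requires width $kd^{1-o(1)}$, which makes the cost $O(dnr^2\ell)$ of Rand-Orth nearly quadratic in the order. A narrower sketch with such a guarantee needs additional sweeps, dependence on the input, or assumptions on the tensor.

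Three questions remain open. We have not determined the exact rate for a fixed ratio $\ell/k>1$. We have not determined it over $\mathbb R$, where Theorem 3.8 fails, for example for the matrix of multiplication by a Gaussian quaternion. Finally, our lower bounds need large end modes, and it would be useful to remove this condition for quantized tensor trains.

## References

1. H. Al Daas, G. Ballard, L. Grigori, M. Martinez Aguilar, A. K. Saibaba, and B. D. Verma, *Adaptive randomized tensor train rounding using Khatri-Rao products*, SIAM J. Sci. Comput., 48 (2026); arXiv:2511.03598.
2. H. Al Daas, G. Ballard, P. Cazeaux, E. Hallman, A. Międlar, M. Pasha, T. W. Reid, and A. K. Saibaba, *Randomized algorithms for rounding in the tensor-train format*, SIAM J. Sci. Comput., 45 (2023).
3. T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh, *Oblivious sketching of high-degree polynomial kernels*, SODA, 2020.
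4. A. Barvinok, *Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor*, Random Structures Algorithms, 14 (1999).
5. L. Beretta and C. Musco, *A tight analysis of Khatri-Rao oblivious subspace embeddings*, arXiv:2608.28094, 2026.
6. C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp, *Faster linear algebra algorithms with structured random matrices*, arXiv:2508.21189, 2025.
7. C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp, *Linear algebra at exponential scale via tensor network dimension reduction*, arXiv:2606.15350, 2026.
8. C. Camaño, E. N. Epperly, and J. A. Tropp, *Successive randomized compression: A randomized algorithm for the compressed MPO-MPS product*, Quantum, 10 (2026).
9. P. Cazeaux, M.-S. Dupuy, and R. Figueroa Justiniano, *Linear-scaling tensor train sketching*, arXiv:2603.11009, 2026.
10. L. Gurvits, *Classical complexity and quantum entanglement*, J. Comput. System Sci., 69 (2004).
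11. U. Haagerup and S. Thorbjørnsen, *A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group*, Ann. of Math., 162 (2005).
12. N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011).
13. X. Hu and G. Paouris, *Small ball probabilities for simple random tensors*, preprint, 2024.
14. D. Kressner, B. Vandereycken, and R. Voorhaar, *Streaming tensor train approximation*, SIAM J. Sci. Comput., 45 (2023).
15. L. Ma and E. Solomonik, *Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs*, NeurIPS, 2022.
16. T. Mai and R. Speicher, *Fuglede-Kadison determinants of matrix-valued semicircular elements*, preprint, 2024.
17. R. A. Meyer, W. Swartworth, and D. P. Woodruff, *Understanding the Kronecker matrix-vector complexity of linear algebra*, ICML, 2025.
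18. C. M. Newman, *The distribution of Lyapunov exponents: Exact results for random matrices*, Comm. Math. Phys., 103 (1986).
19. I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011).
20. B. T. Rakhshan and G. Rabusseau, *Tensorized random projections*, AISTATS, 2020.
21. A. K. Saibaba, B. D. Verma, and G. Ballard, *Improved analysis of Khatri-Rao random projections and applications*, arXiv:2507.23207, 2025.
22. L. R. Welch, *Lower bounds on the maximum cross correlation of signals*, IEEE Trans. Inform. Theory, 20 (1974).
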